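# Teaching DNF Requires Dialogue

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Tomkins [JT92] proposed a model in which a teacher gives examples and a logarithmic number of *trusted* bits to a polynomial-time learner that no dishonest teacher can fool. When the teacher is computationally unbounded, the model includes every exactly identifiable class. We show that it does not include DNF, whatever the trusted bits say, unless random 3-SAT with $n^{1+\varepsilon}$ clauses has short refutations for every $\varepsilon>0$. This remains so if the learner may toss coins, ask membership queries, exchange a constant number of messages with the teacher, and output an arbitrary circuit. For the class of circuits, a single demi-bit gives the same conclusion. With polynomially many messages, on the other hand, every efficiently evaluable class is teachable.

## 1 INTRODUCTION

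Formal models of teaching ask how much easier learning becomes when the examples are chosen by someone who knows the target. In the model of Goldman and Kearns [GK91], the examples must exclude every other concept. Some very simple classes then need exponentially many examples, because a single exception could be hiding anywhere. Jackson and Tomkins [JT92] addressed this by giving the learner $O(\log s)$ bits of *trusted information* about a target of size $s$. The learner runs in polynomial time, and no choice of correctly labeled examples may lead it to a wrong answer.

They proved that an unbounded teacher can teach every class that is exactly identifiable with membership and equivalence queries, and proposed lower bounds on teaching as a way to study identification. Their test case was DNF, for which they obtained two partial results. The first [JT92, Theorem 2] concerns polynomial-time teachers only, and it applies equally to 3-DNF, which is identifiable. The second [JT92, Fact 8] allows an unbounded teacher, but excludes only one kind of trusted information, the minimum number of terms. This leaves open whether some better choice of trusted information makes DNF teachable. We know of no earlier lower bound, for any efficiently evaluable class, that covers both an unbounded teacher and arbitrary trusted information.

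We prove such a bound for DNF. If DNF is teachable, then random 3-CNF formulas with $n^{1+\varepsilon}$ clauses have polynomial-size nondeterministic refutations for every $\varepsilon>0$. The best exponent known is $1.4$ [FKO06]. For circuits it is enough to assume one demi-bit in the sense of Rudich [Rud97], or the hardness of random 3-SAT at every constant density. These bounds are independent of the hypothesis representation, and they hold for randomized learners that interact with the teacher for a constant number of rounds.

The restriction on rounds is essential. With polynomially many messages and logarithmic trusted information, every efficiently evaluable class can be taught. Under Rudich's conjecture, we show that teaching circuits in this way takes $s^{\Omega(1)}$ messages.

Neither of the usual methods gives these lower bounds. Counting arguments, such as Fact 8 or the recent bounds for circuits in [BF26], apply to unbounded learners, and we will see that an unbounded learner can be taught every such class. Hardness of learning [AK95, DS16, DV21] does not transfer either, since our teacher can hand over a secret key or forge a signature. We instead count the trusted strings under which the learner can be fooled about a given concept. This count can be certified, and it grows when a random exception is added to the concept. We then force it past its maximum by alternately adding exceptions and compressing them.

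The compression uses the tree of Goldreich, Goldwasser and Micali [GGM86]. Blum [Blu90] used that tree to separate learning models, and Korten [Kor21] inverts it from the leaves upward, as we do. Demi-bits have recently been applied to range avoidance and proof complexity [TZ24, LRZ26]. Our argument does not apply to the teaching models of [GM96, KSZ19], where the adversary may only add examples to an honest lesson. Interactive verification of approximate learning is studied in [GRSY21, GJK+24].

## 2 PRELIMINARIES

A *representation class* $R$ is a set of binary strings $r$, each representing a concept $\mu(r):\{0,1\}^\nu\to\{0,1\}$. The *size* of $r$ is $s=|r|$. We assume throughout that $\nu\le s$, and that membership in $R$ and the value of $\mu(r)$ at an instance are computable in polynomial time.

A *nondeterministic circuit* accepts an input if some setting of its witness wires makes it output 1. We use the following form of the results of Goldwasser and Sipser [GS86] and Babai and Moran [BM88]. The dependence on the number of messages is explicit in [GVW02].

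**Fact 1** *Let a probabilistic verifier of circuit size $t$ exchange at most $J\ge1$ messages with a prover, and let $\mathrm{val}(y)$ be its maximum acceptance probability on input $y$. For every $\theta$ and every $0<\gamma<1$, some nondeterministic circuit of size $(t/\gamma)^{O(J)}$ accepts $y$ if $\mathrm{val}(y)\ge\theta$, and only if $\mathrm{val}(y)\ge\theta-\gamma$.*

The circuit comes from repeating the protocol in parallel, making the coins public, collapsing to two messages, and fixing the coins. The case $J=2$ lets us certify an approximate lower bound on the probability that a nondeterministic circuit accepts when part of its input is random.

**Definition 1** *Let $G_u:\{0,1\}^n\to\{0,1\}^m$ be a family of maps indexed by $u\in\{0,1\}^a$, where $a$ and $m$ are polynomially bounded in $n$. An* $\eta$-refuter *for the family is a nondeterministic circuit that rejects $(u,y)$ whenever $y$ is in the range of $G_u$ and, for every $u$, accepts $(u,y)$ for all but at most an $\eta$ fraction of the strings $y$.*

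A map is *$k$-local* if each output bit depends on at most $k$ input bits. In the family of all $k$-local maps, $u$ lists $k$ positions and a truth table for each output bit. We use an encoding in which every string $u$ is a valid index.

A random 3-CNF formula has $m$ independent clauses, each on three of $n$ variables chosen at random, with independent uniform signs. Random 3-SAT with $m(n)$ clauses has *short refutations* if, for all large $n$, some polynomial-size nondeterministic circuit rejects every satisfiable formula and accepts a random formula with probability at least $1/2$. Short refutations are known for $m=Cn^{1.4}$ with a suitable constant $C$ [FKO06]. That they do not exist for $m=\Delta n$, for any constant $\Delta$, is a nondeterministic and nonuniform version of Feige's hypothesis [Fei02]; see also [HS17].

Let $g:\{0,1\}^n\to\{0,1\}^{n+1}$ have polynomial-size circuits. Its *demi-hardness* is the least $S$ such that a nondeterministic circuit of size at most $S$ accepts at least a $1/S$ fraction of all strings and nothing in the range of $g$. Rudich's *demi-bit conjecture* [Rud97] says that some such $g$ has demi-hardness $2^{n^{\Omega(1)}}$.

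## 3 TEACHING BY DIALOGUE

### 3.1 THE MODEL

Our lower bounds hold in a more generous model than that of [JT92].

**Definition 2** *Let $\beta$ and $J\ge1$ be nondecreasing functions. A class $R$ is* teachable with $\beta$ trusted bits and $J$ messages *if there are a function $f:R\to\{0,1\}^*$ and a probabilistic learner $L$ such that the following hold for every $r\in R$, with $s=|r|$ and $c=\mu(r)$.*

1. *$|f(r)|\le\beta(s)$.*
2. *Given $\nu$, $s$, $f(r)$ and a membership oracle for $c$, the learner runs in time polynomial in $s$, exchanges at most $J(s)$ messages with a teacher, and outputs a circuit or nothing.*
3. *Some teacher makes $L$ output a circuit for $c$ with probability at least $2/3$.*
4. *No teacher makes $L$ output an incorrect circuit with probability greater than $1/3$.*

*The class is* briefly teachable *if this holds with $\beta=O(\log s)$ and $J=O(1)$.*

Teachers are unbounded, their messages are arbitrary strings, and $f$ need not be computable.

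Suppose a class is teachable with trusted information by an unbounded teacher in the sense of [JT92]. As in their Theorem 7 and Fact 8, this means that the honest teaching sequence has polynomial length. Then the class is briefly teachable with one message: the learner receives the sequence, checks its labels with the oracle, and runs the original learning algorithm.

### 3.2 TEACHING WITH MANY MESSAGES

The next result combines the trusted information of [JT92, Theorem 7] with approximate halving [Lit88, BCG+96] and Shamir's theorem that $IP=PSPACE$ [Sha92].

**Theorem 2** *Every representation class is teachable with $O(\log s)$ trusted bits and polynomially many messages. If $NP=coNP$, then every representation class is teachable with trusted information by an unbounded teacher in the sense of [JT92].*

**Proof:** Fix $\nu$ and $s$. For a sequence $Q$ of examples, let $V(Q)$ be the set of representations of size $s$ consistent with $Q$. By Stockmeyer's theorem [Sto85], a function $N$ with $|V(Q)|\le N(Q)\le 2|V(Q)|$ is computable in polynomial time with a $\Sigma_2^p$ oracle. Let $h_Q(z)$ be the label which, when attached to $z$ and appended to $Q$, gives the larger value of $N$. Ties go to 0.

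Call $Q$ a *run* if each of its examples is a counterexample to $h_{Q'}$, where $Q'$ is the sequence preceding that example. Each example in a run keeps at most twice as many representations as it removes. It therefore multiplies $|V|$ by at most $2/3$, and a run consistent with the target $c$ has length at most $2s$.

Let $f(r)$ be the greatest length of a run consistent with $c$. Every such run $Q$ of length $f(r)$ has $h_Q=c$, since otherwise it could be extended.

The teacher sends a longest run $Q$ and the representation $r$. The learner checks the length and the labels of $Q$. It remains to verify that $Q$ is a run and that the representation received computes $h_Q$. This claim is true for the honest teacher, and whenever it is true the representation is correct. It lies in the polynomial hierarchy, so it has an interactive proof.

If $NP=coNP$, the claim has a short witness. The teacher includes $s$ in the trusted bits, and after $Q$ it spells out $r$ and the witness by a sequence of examples with instances $0^\nu$ and $1^\nu$. □

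An unbounded learner could check the claim for itself. Thus the counting argument of [JT92, Fact 8] cannot be extended to arbitrary trusted information. Moreover, any lower bound of the kind we seek implies $NP\ne coNP$.

## 4 TEACHING AND REFUTATION

We now turn a learner into a refuter. Throughout this section $n$ is sufficiently large. In Sections 4.1 to 4.3, $R$ is a class that is teachable with $\beta$ trusted bits and $J$ messages, and $L$ is its learner.

### 4.1 THE RANK OF A CONCEPT

Fix $\nu$ and a size bound $\sigma$. Call $(|r|,f(r))$ the *header* of $r$. Let $B$ contain the headers of all representations of size at most $\sigma$, with dummy headers added so that $K=|B|$ is a power of two. We may take
$$K\le 4\sigma\,2^{\beta(\sigma)}.$$
We limit $L$ to $t=\sigma^{O(1)}$ steps and $J(\sigma)$ messages, which does not affect its behavior on correct headers.

Let $c:\{0,1\}^\nu\to\{0,1\}$ be any function, and let $b\in B$. Define $p_b(c)$ to be the largest probability with which a teacher can make $L$, given header $b$ and oracle $c$, output a circuit that does not compute $c$. The *rank* of $c$ is
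$$\rho(c)=6\sum_{b\in B}p_b(c).$$
Thus $0\le\rho(c)\le 6K$. Put $W=6K(t+1)$.

**Lemma 3**

*(a) Suppose $c$ has a representation of size at most $\sigma$. Then there are nonnegative weights $w_c$ on the instances, of total at most $W$, with the following property. If a function $c'\ne c$ differs from $c$ on a set of weight at most 1, then $\rho(c')\ge\rho(c)+1$.*

*(b) Suppose $c_y(z)$ is computed from $(y,z)$ by a circuit of size $\sigma$. For every $\theta$, some nondeterministic circuit of size $(\sigma K)^{O(J(\sigma))}$ accepts $y$ if $\rho(c_y)\ge\theta$, and only if $\rho(c_y)\ge\theta-1$.*

**Proof:** (a) Let $b_0$ be the header of a representation of $c$ of size at most $\sigma$. For $b_0$ choose the honest teacher, and for every other $b$ choose a teacher that attains $p_b(c)$. Run $L$ with header $b$, oracle $c$ and the chosen teacher. Mark every instance that $L$ queries. If $L$ outputs an incorrect circuit, also mark the first instance where that circuit differs from $c$. Set
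$$w_c(z)=6\sum_{b\in B}\Pr[z\text{ is marked in the execution for }b].$$
The total weight is at most $W$.

Let $c'$ differ from $c$ on a nonempty set $E$, and let $e_b$ be the probability that the execution for $b$ marks a point of $E$. Repeat that execution with the same teacher strategy and the same coins, but with oracle $c'$. If no point of $E$ was marked, the output is unchanged. An output that was wrong for $c$ is then wrong for $c'$ at the marked instance. An output that was right for $c$ is also wrong for $c'$, because $c'\neq c$.

Hence $p_b(c')\ge p_b(c)-e_b$ for $b\ne b_0$. By conditions 3 and 4 of Definition 2,
$$p_{b_0}(c')\ge \tfrac23-e_{b_0}\ge p_{b_0}(c)+\tfrac13-e_{b_0}.$$
Summing gives $\rho(c')\ge\rho(c)+2-w_c(E)$.

(b) A verifier announces a random $b\in B$ and simulates $L$, answering its membership queries with $c_y$. It then announces the output circuit, if there is one, and accepts if the prover names an instance where that circuit differs from $c_y$. The maximum acceptance probability is $\rho(c_y)/(6K)$. Apply Fact 1 with $\gamma=1/(6K)$. □

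By part (a), adding a random exception to a small concept raises its rank. This cannot happen more than $6K$ times, but the concept outgrows the bound $\sigma$ well before then. We will therefore replace groups of exceptions by a seed that generates them. If high rank never survived this replacement, part (b) would give a refuter.

The absence of a refuter supplies only *one* good seed, whereas the next round of compression needs *most* short descriptions to be good. To bridge this gap we split the seed into a random key, kept in the concept, and a pad, kept in the instance. The concept must then ignore nearly all unintended pads, even though the intended one is not stored. The next construction arranges this.

### 4.2 KEYS AND LOCKS

Fix a family $G_u:\{0,1\}^n\to\{0,1\}^{2Dn}$, $u\in\{0,1\}^a$, where $D\ge4$ is a power of two. Let $\lambda=\lfloor\sqrt n\rfloor$, and let $\omega$ be the least power of two that is at least $n^{1/3}$. Choose a constant $q$ with $\omega^q\ge2(a+2n)$. Let $\mathbb F$ be the field with $\omega^q$ elements. We write its elements as bit strings, so that addition is exclusive or, and also as $q$ digits in base $\omega$.

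A string of $2n$ bits is laid out as follows. The first $n$ bits are the *seed*. Next come $\lambda$ *blocks*, each made of $q$ *dials* of $\omega$ bits and one *check word* in $\mathbb F$. The blocks take $O(n^{5/6})$ bits, and the remaining bits are unused.

A *key* is a string $\kappa\in\{0,1\}^{2n}$. A *tag* is a pair $\tau=(u,p)$, where $p\in\{0,1\}^{2n}$ is the *pad*. Let $\tau_1,\tau_2,\ldots$ be the bits of $\tau$ outside the check words of $p$, and put
$$H_\tau(X)=\sum_{i\ge1}\tau_iX^i\in\mathbb F[X].$$
The key $\kappa$ *opens* $\tau$ if every block of $\kappa\oplus p$ passes two tests:

1. No dial contains more than one 1.
2. For every $\xi\in\mathbb F$, if each dial has a 1 at the position given by the corresponding digit of $\xi$, then the check word equals $H_\tau(\xi)$.

This is a polynomial fingerprint of the kind used for authentication (cf. [WC81]). The dials make it a conjunction of polynomially many *conditions*, each of which reads at most $q+1$ bits of $\kappa$. There is one condition for each pair of positions in a dial, and one for each choice of $\xi$ and of a bit in a check word.

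Finally, apply $G_u$ to the seed of $\kappa\oplus p$ and cut the result into $D$ keys. We denote these *children* by $\kappa[\tau,1],\ldots,\kappa[\tau,D]$.

**Lemma 4** *Fix $u$ and $x\in\{0,1\}^n$. For each pad $p$ there is a distribution on keys $\kappa$ such that, with $\tau=(u,p)$:*

*(a) $\kappa$ always opens $\tau$, and the seed of $\kappa\oplus p$ is $x$;*

*(b) for each $p$, any fixed tag $\tau'\ne\tau$ is opened with probability at most $2^{-\lambda}$;*

*(c) if $p$ is uniform, then $\kappa$ is uniform.*

**Proof:** For each block choose an independent uniform $\xi\in\mathbb F$. Form a string $\hat\kappa$ with seed $x$ and with unused bits 0. In each block, give every dial a single 1, at the corresponding digit of $\xi$, and let the check word be $H_\tau(\xi)$. Set $\kappa=\hat\kappa\oplus p$. Part (a) is immediate.

For (c), fix the field elements. Outside the check words, $\kappa$ is $p$ plus a constant. On the check words, it is $p$ plus a function of the other bits of $p$. So the map $p\mapsto\kappa$ is a bijection.

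For (b), let $\tau'=(u',p')$ and $v=p\oplus p'$. The string being tested is $\hat\kappa\oplus v$. If $H_{\tau'}=H_\tau$, then $v$ is nonzero and is supported on the check words, so the second test fails in some block.

Suppose that $H_{\tau'}\ne H_\tau$, and consider one block. If $v$ is nonzero on one of its dials, the first test can pass only if $v$ has at most two 1's on that dial and one of them cancels the 1 of $\hat\kappa$. This has probability at most $2/\omega\le1/2$. If $v$ is zero on all its dials, the second test requires $H_{\tau'}(\xi)-H_\tau(\xi)$ to equal the check word of $v$. The polynomial $H_{\tau'}-H_\tau$ is nonconstant and has degree at most $|\mathbb F|/2$, so this also has probability at most $1/2$. The $\lambda$ blocks are independent. □

### 4.3 FROM A LEARNER TO A REFUTER

Define sets of *paths* by $Y_0=\{0,1\}^{2n}$ and $Y_{\ell+1}=\{\text{tags}\}\times[D]\times Y_\ell$. Each key determines a subset of each $Y_\ell$:
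$$Z_0(\kappa)=\{\kappa\},\qquad Z_{\ell+1}(\kappa)=\{(\tau,j,\pi):\ \kappa\text{ opens }\tau,\ \ \pi\in Z_\ell(\kappa[\tau,j])\}.$$

Fix a depth $d$. An *address of height* $\ell$ is a sequence $\alpha$ of $d-\ell$ pairs $(\tau,j)$. Its *cone* is the set $\alpha Y_\ell$ of paths in $Y_d$ that begin with $\alpha$. A *piece* is a set $\alpha Z_\ell(\kappa)$, described by $\alpha$ and $\kappa$. A *forest* is a list of pieces whose cones are pairwise disjoint. We use the same letter for a forest and for the union of its pieces.

**Definition 3** *The class $R$* holds the forests in size $\sigma$ *if there is an injection $\Phi:Y_d\to\{0,1\}^\nu$ with the following properties. For each forest $Z$ of at most $dD$ pieces, the concept $c_Z$ that is 0 exactly on $\Phi(Z)$ has a representation of size at most $\sigma$. Moreover, a single circuit of size $\sigma$ computes $c_Z(z)$ from $z$ and the list of pieces.*

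**Theorem 5** *Suppose $R$ holds the forests in size $\sigma$. Let $0<\eta<1$, and put $\delta=\frac12\left(\frac{\eta}{3D}\right)^d$. If*
$$(D-1)^d>6K\qquad\text{and}\qquad W2^{-\lambda}\le\delta,$$
*then the family $G_u$ has an $\eta$-refuter of size $(\sigma K)^{O(J(\sigma))}\delta^{-O(1)}$.*

**Proof:** All the nondeterministic circuits built below obey one size bound of the stated form. Assume that there is no $\eta$-refuter within this bound. Write $\rho(Z)$ for $\rho(c_Z)$, and let $\delta_\ell=(3D/\eta)^\ell\delta$. We prove the following for $\ell=0,\ldots,d$.

> $(*)_\ell$ Let $Z$ be a forest of at most $(d-\ell)D$ pieces, and let $\alpha$ be an address of height $\ell$ whose cone is disjoint from the cones of $Z$. Then, with probability at least $1-\delta_\ell$ over a uniform key $\kappa$,
> $$\rho(Z\cup\alpha Z_\ell(\kappa))\ge\rho(Z)+(D-1)^\ell.$$

Since $\delta_d=1/2$, applying $(*)_d$ to the empty forest will give a concept of rank greater than $6K$, which is impossible.

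For $\ell=0$, the new concept differs from $c_Z$ only at $\Phi(\alpha\kappa)$. At most $W$ instances have weight greater than 1. By Lemma 3(a), the rank increases by at least 1 except with probability $W2^{-2n}\le\delta$.

Now assume $(*)_\ell$, and let $Z$ and $\alpha$ be as in $(*)_{\ell+1}$. For a tag $\tau$ and a list $y=(y_1,\ldots,y_D)$ of keys, define
$$Z[\tau,y]=Z\cup\bigcup_{j=1}^D(\alpha,\tau,j)Z_\ell(y_j).$$
This is a forest of at most $(d-\ell)D$ pieces. Put $\theta=\rho(Z)+D(D-1)^\ell$. Add the $D$ new pieces one at a time, applying $(*)_\ell$ to each. This shows that, for every $\tau$,
$$\Pr_y\big[\rho(Z[\tau,y])<\theta\big]\le D\delta_\ell.\tag{1}$$

By Lemma 3(b), some nondeterministic circuit $A$ accepts $(\tau,y)$ if $\rho(Z[\tau,y])\ge\theta$, and only if $\rho(Z[\tau,y])\ge\theta-1$. Let $\mathrm{rej}(u,y)$ be the fraction of pads $p$ for which $A$ rejects $((u,p),y)$. Put $\gamma=D\delta_\ell/\eta=\delta_{\ell+1}/3$. By Fact 1, some nondeterministic circuit $A'$ accepts $(u,y)$ if $\mathrm{rej}(u,y)\le\gamma$, and only if $\mathrm{rej}(u,y)\le2\gamma$. Since $\gamma\ge\delta$, its size is within our bound.

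By (1) and Markov's inequality, for every $u$ the circuit $A'$ accepts all but at most an $\eta$ fraction of the strings $y$. It is not a refuter, so it accepts some pair $(u,y)$ with $y=G_u(x)$. Fix these $u$, $x$ and $y$.

Choose a uniform pad $p$, let $\tau=(u,p)$, and draw $\kappa$ as in Lemma 4. With probability at least $1-2\gamma$,
$$\rho(Z[\tau,y])\ge\theta-1.\tag{2}$$

Let $Z'=Z\cup\alpha Z_{\ell+1}(\kappa)$. By Lemma 4(a), $\kappa$ opens $\tau$ and its children under $\tau$ are $y_1,\ldots,y_D$. So $Z'$ contains $Z[\tau,y]$, and every further path in $Z'$ begins with $\alpha$ followed by a tag $\tau'\ne\tau$ that $\kappa$ opens.

Once $p$ is fixed, so are the concept $c_{Z[\tau,y]}$ and its weights from Lemma 3(a). By Lemma 4(b), the set on which $c_{Z'}$ differs from this concept has expected weight at most $W2^{-\lambda}\le\gamma$. With probability at least $1-\gamma$ its weight is at most 1. In that case
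$$\rho(Z')\ge\rho(Z[\tau,y]),\tag{3}$$
by Lemma 3(a) if the two concepts differ, and trivially if they are equal.

Both (2) and (3) hold with probability at least $1-3\gamma=1-\delta_{\ell+1}$. They give
$$\rho(Z')\ge\theta-1\ge\rho(Z)+(D-1)^{\ell+1}.$$
The forest $Z'$ depends on our random choices only through $\kappa$, which is uniform by Lemma 4(c). This proves $(*)_{\ell+1}$. □

### 4.4 DNF

When the maps are local, forests can be written in DNF. The exponent in the size bound must not depend on the depth, because the depth will be chosen after $K$. The method of reading key bits through indicator variables is adapted from [DS16, DV21].

**Lemma 6** *Fix $k$ and a polynomially bounded $D=D(n)$, and let $G_u$ range over all $k$-local maps from $n$ bits to $2Dn$ bits. There is a constant $e$ such that, for every constant $d$ and all large $n$, DNF holds the forests in size $n^e$.*

**Proof:** Fix a path $\pi\in Y_d$ and a height $\ell$, and let $\pi_\ell$ be the suffix of $\pi$ that lies in $Y_\ell$. Each bit of a child depends on at most $k$ bits of its parent. Hence each bit of each descendant of $\kappa$ along $\pi_\ell$ depends on at most $k^d$ bits of $\kappa$.

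The statement $\pi_\ell\in Z_\ell(\kappa)$ is the conjunction of the opening conditions at the $\ell$ levels and of $2n$ bit comparisons at the end of the path. Each of these conditions is therefore a function of $k'=(q+1)k^d$ bits of $\kappa$, where we allow repeated positions. The positions and the truth table of the function depend only on $\pi$. They are found by following the lists in the tags, using a number of lookups that depends only on $k$, $q$ and $d$.

Take a circuit of fan-in two which, on input $\pi$, computes the following bits for every height $\ell$ and every condition $i$:

- for each $v\in\{0,1\}^{k'}$, a bit $T_{\ell,i,v}$ saying that the condition fails when the bits it reads form the pattern $v$;
- for each $h\le k'$ and $j\le2n$, a bit $P_{\ell,i,h,j}$ saying that the $h$th position read is $j$.

This circuit has size $C_dn^{e_0}$, where $C_d$ is a constant and $e_0$ does not depend on $d$. Let $\Phi(\pi)$ list the values of all its wires, including the inputs. Our formula has one variable for each wire, and three kinds of terms.

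First, for each gate we include the terms of at most three literals which say that the gate is evaluated incorrectly. These accept exactly the instances outside $\Phi(Y_d)$.

Second, the addresses of the forest, written in binary, form a prefix-free set. For each minimal string that is neither a prefix nor an extension of an address, we include the term saying that $\pi$ begins with that string. These terms accept exactly the paths outside all the cones. Their number is at most one more than the total length of the addresses.

Third, for each piece $\alpha Z_\ell(\kappa)$, each condition $i$ and each pattern $v$, we include the term
$$[\pi\text{ begins with }\alpha]\ \wedge\ T_{\ell,i,v}\ \wedge\ \bigwedge_{h\le k'}\ \bigwedge_{j:\,\kappa_j\ne v_h}\neg P_{\ell,i,h,j}.$$
On $\Phi(\pi)$, the final conjunction is true exactly when $\kappa$ shows the pattern $v$ at the positions read. So these terms accept exactly the paths in the cone of $\alpha$ that are not in the piece.

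The formula thus computes $c_Z$. Its size is at most $C'_dn^{e_1}$, with $e_1$ independent of $d$. A bound of the same form holds for a circuit that builds the formula from the list of pieces and evaluates it. Any larger exponent $e$ will do. □

**Theorem 7** *Suppose DNF is briefly teachable. Then for all constants $k$, $\varepsilon>0$ and $C>0$, and every polynomially bounded $m\ge n^{1+\varepsilon}$, the $k$-local maps from $n$ bits to $m$ bits have $n^{-C}$-refuters of polynomial size.*

**Proof:** Let $D$ be the largest power of two with $2Dn\le n^{1+\varepsilon}$, and ignore all outputs after the first $2Dn$. Take $\sigma=n^e$ from Lemma 6. Since $\beta$ is logarithmic, $K$ and $W$ are bounded by polynomials in $n$ that do not depend on $d$. Since $D\ge n^\varepsilon/4$, some constant $d$ satisfies $(D-1)^d>6K$. With $\eta=n^{-C}$, the number $\delta$ is at least an inverse polynomial, so $W2^{-\lambda}\le\delta$. Apply Theorem 5. □

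#### 4.4.1 Random 3-SAT

To pass from local maps to 3-SAT we use an observation of Feige [Fei02], which also underlies [FKO06]: a satisfying assignment for a random formula must satisfy almost all of its clauses as parity constraints. We include a proof of the version we need.

**Lemma 8** *There is a polynomial-time test that a random 3-CNF formula with $m$ clauses passes with probability $1-o(1)$, and that has the following property. If a formula passes, then every satisfying assignment makes an odd number of literals true in all but at most $20\sqrt{mn}$ clauses.*

**Proof:** Write true as $1$ and false as $-1$. The literal values $l_1,l_2,l_3$ of a satisfied clause obey $(1-l_1)(1-l_2)(1-l_3)=0$, that is,
$$1-l_1l_2l_3=(l_1+l_2+l_3)-(l_1l_2+l_1l_3+l_2l_3).$$
The left side is 0 if the number of true literals is odd, and 2 otherwise. The sum of the right sides over all clauses is $\xi^{\mathsf T}M\xi$, where $\xi=(1,x_1,\ldots,x_n)$ and each clause makes six contributions of $\pm1$ to entries of the matrix $M$.

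Let $\|M\|$ be the maximum of $\xi^{\mathsf T}M\xi'$ over $\xi,\xi'\in\{\pm1\}^{n+1}$. For fixed $\xi$ and $\xi'$, this expression is a sum of $m$ independent terms of mean zero in $[-6,6]$. By Hoeffding's inequality it exceeds $T=12\sqrt{m(n+1)}$ with probability at most $\exp(-2(n+1))$. A union bound over the $4^{n+1}$ pairs gives $\|M\|\le T$ with probability $1-o(1)$.

Semidefinite programming and Grothendieck's inequality give, in polynomial time, a number between $\|M\|$ and $2\|M\|+1$ [AN06]. The formula passes if this number is at most $2T+1$. A satisfying assignment then has at most $T+\frac12\le20\sqrt{mn}$ exceptional clauses. □

Let $A$ be the clause-variable incidence matrix of a formula, over $GF(2)$. Let $y_i$ be one plus the number of negations in clause $i$, modulo 2. For a random formula, $y$ is uniform and independent of $A$. If the formula passes the test and is satisfiable, then
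$$y=Ax\oplus v\quad\text{for some }x\in\{0,1\}^n\text{ and some }v\text{ of Hamming weight at most }20\sqrt{mn}.\tag{4}$$

We can now prove the main result.

**Theorem 9** *Suppose that, for some $\varepsilon>0$, random 3-SAT with $\lceil n^{1+\varepsilon}\rceil$ clauses has no short refutations. Then DNF is not briefly teachable. In particular, it is not teachable with trusted information by a computationally unbounded teacher.*

**Proof:** We assume that DNF is briefly teachable and construct short refutations. Extra clauses can be ignored, so we may take $\varepsilon<1$. Put $m=\lceil n^{1+\varepsilon}\rceil$, $n'=\lceil n^{1+3\varepsilon/4}\rceil$ and $k=\lceil12/\varepsilon\rceil$.

We first generate the sparse vectors $v$ of (4) locally, using Bloom filters [Blo70]. A *filter* assigns $k$ positions in $[n']$ to each $i\in[m]$. It defines a map $E:\{0,1\}^{n'}\to\{0,1\}^m$ whose $i$th output is the AND of the bits at those positions.

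Fix $v$, choose all the positions independently at random, and let $z$ indicate the positions assigned to the 1's of $v$. Then $E(z)$ is correct on those 1's. Each 0 of $v$ is decoded incorrectly with probability at most
$$\left(20k\sqrt{mn}/n'\right)^k=O(n^{-3}).$$
So $E(z)=v$ with probability at least $1/2$. There are at most $2^m$ vectors $v$, and hence some $m+1$ filters $E_1,\ldots,E_{m+1}$ have all of them in the union of their ranges. Fix such filters.

Each map $(x,z)\mapsto Ax\oplus E_j(z)$ is $(k+3)$-local, and $m\ge(n+n')^{1+\varepsilon/8}$. Theorem 7 gives a polynomial-size $\eta$-refuter for such maps with $\eta\le 1/(4(m+1))$.

Accept a formula if it passes the test of Lemma 8 and the refuter accepts $y$ for all $m+1$ maps. By (4), no satisfiable formula is accepted. A random formula is accepted with probability at least $3/4-o(1)$. □

### 4.5 CIRCUITS

For circuits the maps need not be local and the depth may grow. This allows weaker assumptions and gives stronger bounds.

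**Lemma 10** *Let $G_u:\{0,1\}^n\to\{0,1\}^{8n}$ be a family for which $G_u(x)$ is computed from $(u,x)$ by polynomial-size circuits. There is a constant $e$ with the following property. If circuits are teachable with $\beta$ trusted bits and $J$ messages, and $\beta(n^e)\le n^{1/3}$, then the family has a $\frac14$-refuter of size*
$$2^{O(J(n^e)(\beta(n^e)+\log n))}.$$

**Proof:** Take $D=4$ and let $\Phi$ be the identity. A circuit can decide whether a path lies in a forest by following the definition of $Z_\ell$. So, for some constant $e$, circuits hold the forests in size $\sigma=n^e$ for every depth $d\le n$.

Choose $d=\lceil\log_2 6K\rceil=O(\beta(\sigma)+\log n)$. Then $d\le n$ and $3^d>6K$. Both $W$ and $1/\delta$ are $2^{O(\beta(\sigma)+\log n)}$, which is $2^{o(\lambda)}$. Apply Theorem 5 with $\eta=1/4$. □

A generator $g$ with one bit of stretch yields such a family through another use of pads. Let $m=8n$ and $u=(u_1,\ldots,u_m)$, with each $u_i\in\{0,1\}^n$. Starting from $x_0=x$, compute
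$$(x_i,y_i)=g(x_{i-1}\oplus u_i),\qquad x_i\in\{0,1\}^n,\quad y_i\in\{0,1\},$$
and put $G_u(x)=y_1\cdots y_m$.

**Lemma 11** *If this family has a $\frac14$-refuter of size $S$, then $g$ has demi-hardness at most $(nS)^{O(1)}$.*

**Proof:** Suppose not. We choose strings $s_m,\ldots,s_1\in\{0,1\}^n$ in that order. Once $s_{i+1},\ldots,s_m$ are chosen, define *experiment $i$* as follows. Choose $u_1,\ldots,u_i$, $y_1,\ldots,y_i$ and $x_i$ independently and uniformly. For $j>i$, set $u_j=x_{j-1}\oplus s_j$ and $(x_j,y_j)=g(s_j)$. Let $P_i$ be the probability that the refuter accepts $(u,y)$. Then $P_m\ge3/4$.

Put $\gamma=1/(8m)$. Suppose that $i\ge1$ and $P_i\ge1/2$, and let $P_i(v)$ be the acceptance probability conditioned on $(x_i,y_i)=v$. At least a $\gamma$ fraction of the strings $v$ have $P_i(v)\ge P_i-\gamma$. By Fact 1, a nondeterministic circuit of size $(nS)^{O(1)}$ accepts all of these, and accepts only strings with $P_i(v)\ge P_i-2\gamma$. By our supposition it accepts some string $g(s_i)$. This defines $s_i$.

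In experiment $i-1$, the string $x_{i-1}$ affects $(u,y)$ only through $u_i=x_{i-1}\oplus s_i$. So $u_i$ is still uniform and independent of the rest of $(u,y)$, and
$$P_{i-1}=P_i(g(s_i))\ge P_i-2\gamma.$$
The total loss is at most $1/4$, so the process continues down to $P_0\ge1/2$. But in experiment 0 we always have $y=G_u(x_0)$, and the refuter must reject. □

**Theorem 12**

*(a) If some generator has superpolynomial demi-hardness, then circuits are not briefly teachable.*

*(b) The same conclusion holds if, for every constant $\Delta$, random 3-SAT with $\Delta n$ clauses has no short refutations.*

*(c) Under the demi-bit conjecture, there is a $\zeta>0$ such that circuits are not teachable with $s^\zeta$ trusted bits and $s^\zeta$ messages.*

**Proof:** Part (a) follows from Lemmas 10 and 11.

For (c), let $g$ have demi-hardness at least $2^{n^\varepsilon}$, where $0<\varepsilon\le1$. Let $e$ be the constant of Lemma 10 for the family built from $g$, and put $\zeta=\varepsilon/(3e)$. If circuits were teachable with these resources, the two lemmas would bound the demi-hardness of $g$ by $2^{O(n^{2\varepsilon/3})}$.

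For (b), suppose that circuits are briefly teachable, and let $m=\Delta n$. The vector $v$ in (4) has weight at most $20m/\sqrt\Delta$. It can be decoded in polynomial time from its index among all such vectors. If $\Delta$ is a large enough multiple of 8, this index and $x$ together fit in $m/8$ bits. The maps that send these bits to $Ax\oplus v$ form a family indexed by $A$, and Lemma 10 gives this family a $\frac14$-refuter of polynomial size. Accept a formula if it passes the test of Lemma 8 and the refuter accepts $(A,y)$. As in Theorem 9, these are short refutations. □

## 5 DISCUSSION

The obstacle in [JT92, Theorem 2] is that the teacher cannot find the right examples. The obstacle here is that the learner cannot verify that the lesson is complete. By Theorem 2, a short lesson and a few trusted bits always determine the target. Theorem 9 says that, under its assumption, no such scheme for DNF can be checked efficiently in a constant number of rounds.

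Theorem 9 extends to CNF by complementation. It also extends to every class over $\{0,1\}^\nu$ into which DNF translates with polynomial growth, such as Boolean formulas and depth-two threshold circuits. To teach a DNF formula, one would teach its translation and add the size of the translation to the trusted bits.

The proof of [JT92, Theorem 7] does not require the hypotheses to belong to the class being learned. So the assumption of Theorem 9 also rules out exact identification of DNF with membership queries and circuit hypotheses. That conclusion was known under other assumptions [AK95, DS16, DV21]. Here it is reached through teaching, along the route that Jackson and Tomkins suggested.

## 6 CONCLUSIONS AND FURTHER RESEARCH

Table 1 summarizes what an unbounded teacher can convey to a polynomial-time learner. The positive entries are unconditional. The negative entries rest on the assumptions of the theorems cited, and each of them implies $NP\ne coNP$.

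Table 1: Teachability with an Unbounded Teacher

| Trusted bits | Messages | DNF | Circuits |
|---|---|---|---|
| $O(\log s)$ | $O(1)$ | no (Theorem 9) | no (Theorem 12(a), (b)) |
| $s^\zeta$, for small $\zeta$ | $s^\zeta$ | open | no (Theorem 12(c)) |
| $O(\log s)$ | polynomial | yes (Theorem 2) | yes (Theorem 2) |

The main question left is whether a worst-case assumption suffices. Circuits are briefly teachable if $NP=coNP$, and only if there are no demi-bits. We do not know whether either implication can be reversed.

The formulas of Lemma 6 grow doubly exponentially with the depth of the forest. Filling the open entry of the table, or basing the DNF bound on random 3-SAT at constant density, therefore seems to need a different encoding.

Finally, the teacher of Theorem 2 carries out a general interactive proof. It would be interesting to know whether DNF has a simpler dialogue, for instance one whose teacher needs only an $NP$ oracle.
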